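# Efficient Distribution-Free Learning of Multinomial Choice Models with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear random utility model, an individual with features $x\in\mathbb R^d$ chooses the largest of the $k$ coordinates of $Wx+\xi$. Both the matrix $W$ and the law of the noise $\xi$ are unknown. Published efficient learners for models with an unknown link require a margin or a Lipschitz condition. For $k\ge3$ there is reason to suspect that such a condition is needed: three-class linear classification with random classification noise is already hard for statistical query algorithms [DMRT25].

We show that no such condition is needed for random utility models. More generally, it is not needed for any link that is translation invariant and treats the alternatives as substitutes. For every distribution of $x$, our algorithm runs in polynomial time and estimates the choice probabilities from $n$ examples with expected $\ell_1$ error $(kd\log n)^{O(k)}\,n^{-1/(k+1)}$. The link may be discontinuous, and neither $x$ nor $W$ has to be bounded. The exponent $1/(k+1)$ is minimax optimal for this class of links.

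## 1 Introduction

Many prediction tasks ask which of several alternatives will be selected: the product a customer buys, the route a traveler takes, or the label an annotator assigns. A standard description is the *random utility model* [McF74]. Given features $x\in\mathbb R^d$, the observed choice is
$$\arg\max_{j\in[k]}\ (Wx+\xi)_j,$$
where $W\in\mathbb R^{k\times d}$, the noise $\xi\in\mathbb R^k$ is independent of $x$, and ties go to the smallest index. Independent Gumbel noise gives multinomial logistic regression, and Gaussian noise gives the probit model.

The law of $\xi$ is rarely known, and estimating such models without specifying it has been studied since Manski [Man75]. We ask whether the choice probabilities can be learned in polynomial time when nothing is assumed about $W$, the law of $\xi$, or the law of $x$.

### 1.1 Multinomial Choice with an Unknown Link

In a random utility model, the vector of choice probabilities is $u(Wx)$ for a map $u$ from $\mathbb R^k$ to the simplex $\Delta_k$. We use only two properties of this map.

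**Definition 1 (Substitutes link).** A map $u:\mathbb R^k\to\Delta_k$ is a *substitutes link* if

1. $u(z+c\mathbf 1)=u(z)$ for all $z\in\mathbb R^k$ and $c\in\mathbb R$, and
2. $u_j(z)$ is nonincreasing in $z_l$ whenever $l\ne j$.

We write $\mathcal F$ for the class of measurable functions $x\mapsto u(Wx)$, where $W\in\mathbb R^{k\times d}$ and $u$ is a substitutes link.

The first property says that only utility differences matter. The second says that improving one alternative never helps a competitor, a common assumption in demand estimation [BGH13]. For $k=2$, the class $\mathcal F$ consists of the monotone single-index models. Our main concern is $k\ge3$.

The learner receives $n$ independent examples $(x,y)\in\mathbb R^d\times\Delta_k$, where an observed choice is encoded as a vertex of $\Delta_k$. It must estimate $f(x):=\mathbb E[y\mid x]$ at a fresh point. We allow misspecification and put
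$$\mathsf{opt}:=\inf_{g\in\mathcal F}\mathbb E\|g(x)-f(x)\|_1 .$$

### 1.2 A Connection between Unknown Links and Multicalibration

A predictor $p$ is *multicalibrated* if the residual $y-p(x)$ is nearly uncorrelated with a family of tests on each level set of $p$ [HKRR18]. In *swap* multicalibration, each level set is audited by its own test [GKR23].

This notion suits unknown links because the prediction is constant on a level set. It then suffices to find tests that detect when a function in $\mathcal F$ differs from a constant, and the link never has to be fitted. This view of regression as boosting on level sets appears in [Kal04, GHK+23]. The difficulty is to find efficiently searchable tests whose power does not depend on a margin.

### 1.3 Related Work

For two alternatives:

- Kalai [Kal04], Kalai and Sastry [KS09], and Kakade et al. [KKKS11] learn monotone single-index models efficiently. Their bounds are polynomial in the Lipschitz constant of the link and in the norms of the weights and features.
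- Blum et al. [BFKV98] learn halfspaces with random classification noise and no margin, using outlier removal. Diakonikolas, Kane and Tzamos [DKT21] use Forster transforms to make the sample size for noisy halfspaces independent of bit complexity.

For three or more alternatives:

- Agarwal et al. [AKK+14] analyze calibrated least squares for a link that is the gradient of a convex function. The link must be well conditioned, and its inverse must lie in the span of a known basis.
- Gradients of convex functions are *cyclically monotone*. Shi, Shum and Song [SSS18] use this property for identification and consistent estimation in choice models. Bao, Eshraghi and Wang [BEW26] fit such links through optimal transport and test an alternating procedure empirically.
- Diakonikolas, Ma, Ren and Tzamos [DMRT25] study linear classifiers whose labels pass through a known noise matrix. Already for three labels, they prove that reaching optimal error has superpolynomial statistical query (SQ) complexity.

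| Alternatives | Model | Further conditions | Result |
|---|---|---|---|
| $2$ | Unknown monotone link | Lipschitz link, bounded norms | Efficient [Kal04, KS09, KKKS11] |
| $2$ | Random classification noise | None | Efficient [BFKV98] |
| $k$ | Unknown convex-gradient link | Well conditioned, known basis | Efficient [AKK+14] |
| $3$ | Known noise matrix | None | SQ-hard [DMRT25] |
| Any fixed $k$ | Unknown substitutes link | None | Efficient (Theorem 1) |

*Table 1: Learning noisy linear models.*

To our knowledge, the following question has been open for every $k\ge3$.

> *Can a linear random utility model with $k$ alternatives and unknown noise be learned in polynomial time under every feature distribution, with no margin or smoothness assumption?*

### 1.4 Contributions

We answer this question positively for every fixed $k$ and for the whole class $\mathcal F$.

**Theorem 1.** There are an absolute constant $C$ and a randomized algorithm with the following guarantee. For all $d\ge1$, $k\ge2$, $n\ge2$ and every distribution on $\mathbb R^d\times\Delta_k$, its prediction $\hat f(x)\in\Delta_k$ at a fresh point satisfies
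$$\mathbb E\|\hat f(x)-f(x)\|_1\le (kd\log n)^{Ck}\left(\mathsf{opt}+n^{-\frac1{k+1}}\right).$$
On rational inputs, training and prediction take time polynomial in $n,d,k$ and the bit length of the input.

The theorem has the following consequences.

- When $f\in\mathcal F$, error $\varepsilon$ is reached with $(kd\log\frac2\varepsilon)^{O(k^2)}\varepsilon^{-(k+1)}$ examples. This number does not depend on norms or bit lengths.
- The result covers every random utility model, including those with correlated, heavy-tailed or atomic noise. It also gives a classifier whose error is within $\varepsilon$ of the Bayes error (Corollary 2).
- For $d\ge k-1$, every estimator has worst-case error at least $n^{-1/(k+1)}/(36k^3)$ over $\mathcal F$ (Proposition 2). So for fixed $k$, the rate is optimal up to a factor polynomial in $d$ and $\log n$.

**Remark 1 (Scope).** The predictor is improper. We have not optimized the prefactor, and we do not know whether its exponent must grow with $k$. The lower bound concerns $\mathcal F$, and we do not claim that the rate is optimal for the subclass of random utility models.

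## 2 Technical Overview

### 2.1 Warm up with two alternatives

On one level set, the residual $e(x)=f_1(x)-p_1$ is a nondecreasing function of some affine $a(x)$, and we can arrange that it changes sign at $a=0$. Hence $a(x)e(x)\ge0$. The resulting correlation can still be negligible relative to the norm of $a$, since a few points with enormous $|a|$ may dominate that norm.

We address this with the leverage-score reweighting of Cohen et al. [CLM+15]. At least half of the points keep weight one. For every affine $a$, an $\Omega(1/d)$ fraction of the points then have a weighted value comparable to the weighted norm of $a$.

If the weighted correlation is small, one of these points has a small residual. By monotonicity, so does every point on the same side with smaller $|a|$. The correlation directly controls the weight-one points with larger $|a|$, and a constant test controls the opposite side. We then repeat on the down-weighted half.

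### 2.2 A generalization to many alternatives

For $k\ge3$, the utility differences can live on unrelated scales. A linear test sees only the largest scale, and it bounds only the probability that crosses large utility gaps.

We therefore cluster the alternatives so that differences inside a cluster are much smaller than differences between clusters. If the tests are small, every pair of clusters is separated by a set of alternatives that can gain almost no probability locally. A weighted sum of these sets orders the clusters.

The substitutes property then lets us pull the clusters apart in that order while barely changing the choice probabilities. Each cluster now behaves like a substitutes link with fewer alternatives, so we reweight again and apply induction. The clusters appear only in the analysis. The tests depend on the features alone.

### 2.3 From weak tests to the optimal rate

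We run a separate auditor on each level set. An auditor with $s$ points loses $O(\sqrt{ks})$, so $M$ level sets with $m$ points in total lose $O(\sqrt{kMm})$. This accounting follows Hu, Luo, Senapati and Sharan [HLSS25]. At resolution $\varepsilon$ there are about $\varepsilon^{-(k-1)}$ level sets, so one round needs about $\varepsilon^{-(k+1)}$ examples.

To keep this exponent, the number of rounds must be polylogarithmic in $1/\varepsilon$. Each prediction performs a random walk, as in martingale boosting [LS05], on a geometric grid around the previous estimate. The grid is a discrete form of the hyperbolic entropy mirror map [GHS20]. Each epoch of this walk halves the error, up to the statistical error.

**Remark 2 (Role of the two axioms).** Without translation invariance, $u_1(z)=\mathbb I[z_1>0,\ z_2<0]$ and $u_2=1-u_1$ would be allowed. The class would then contain intersections of two halfspaces, for which no polynomial-time distribution-free learner is known.

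Suppose instead that the substitutes property is replaced by cyclic monotonicity. For an invertible stochastic matrix $H$ with rows $H_j$, the link $u(z)=H_{\arg\max_j\langle H_j,z\rangle}$ is a subgradient of a convex function. The model $u(H^{-1}Wx)$ is a linear classifier with noise matrix $H$. Invertible matrices are dense among stochastic matrices, so the SQ lower bound of [DMRT25] applies to this class at $k=3$.

## 3 Preliminaries

**Notation.** Logarithms are to base two. For a vector $v$ and a set $B$ of coordinates, $v_B:=\sum_{j\in B}v_j$, while $v|_B$ is the restriction of $v$ to $B$. We write $\mathbf 1_B$ for the indicator of $B$ and $\operatorname{osc}(v):=\max_jv_j-\min_jv_j$. For a nonempty proper subset $B$, let
$$\operatorname{gap}_B(v):=\min_{j\in B}v_j-\max_{j\notin B}v_j .$$
The sets with positive gap are the nontrivial superlevel sets of $v$. They form a chain, and
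$$v=(\min_jv_j)\mathbf 1+\sum_B\operatorname{gap}_B(v)_+\mathbf 1_B .$$
Hence, if the coordinates of $w$ sum to zero,
$$\langle v,w\rangle=\sum_B\operatorname{gap}_B(v)_+\,w_B.\tag{1}$$
Throughout, we use the parameters
$$R:=4\sqrt{d+1},\qquad \Lambda:=\lceil\log(2n)\rceil,\qquad K:=72\Lambda k^{20}R^4,\qquad\gamma:=K^{-k}.$$

### 3.1 Substitutes Links

Part (a) of the next lemma is a standard consequence of substitutability (compare [BGH13]). Part (b) is in the spirit of the $L^1$ contraction principle of [CT80].

**Lemma 1.** Let $u$ be a substitutes link, $\delta=z'-z$ and $w=u(z')-u(z)$.

(a) If $\operatorname{gap}_B(\delta)\ge0$, then $w_B\ge0$.

(b) For every $c\in\mathbb R$, $\ \|w|_{\{\delta=c\}}\|_1\le w_{\{\delta>c\}}+w_{\{\delta\ge c\}}$.

*Proof.* (a) Translate $z'$ so that $\delta\ge0$ on $B$ and $\delta\le0$ outside $B$. Move from $z$ to $z'$ one coordinate at a time. Raising a coordinate in $B$ cannot increase $u_{B^c}=1-u_B$. Lowering a coordinate outside $B$ cannot decrease $u_B$.

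(b) Let $P=\{\delta>c\}$, $Z=\{\delta=c\}$ and $Z^-=\{j\in Z:w_j<0\}$. We have $w_{P\cup Z^-}\ge0$, by (a) or because the set is empty or full. Therefore
$$\|w|_Z\|_1=w_Z-2w_{Z^-}\le w_Z+2w_P=w_P+w_{P\cup Z}.\qquad\blacksquare$$

A discontinuous link need not attain the average of its values. The next lemma supplies a replacement for a preimage of that average. It adapts the resolvent construction of Minty [Min62].

**Lemma 2 (Anchor).** Let $u$ be a substitutes link with $r$ alternatives, let $z_1,\dots,z_s\in\mathbb R^r$, and let $\bar f=\frac1s\sum_iu(z_i)$. For every $\epsilon>0$ there are $\theta\in\mathbb R^r$ and $q\in\Delta_r$ such that $\|q-\bar f\|_2\le\epsilon$ and
$$u_B(z)\ge q_B\quad\text{for all } z,B\text{ with }\operatorname{gap}_B(z-\theta)>0 .$$

*Proof.* Define
$$U(\theta)=\bigcap_{t>0}\overline{\operatorname{conv}}\{u(\theta'):\|\theta'-\theta\|_\infty<t\}.$$
This correspondence has nonempty compact convex values and a closed graph. A positive gap remains positive when $\theta$ is perturbed slightly. So Lemma 1(a) gives the required inequalities for every $\theta$ and every $q\in U(\theta)$.

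For $M>0$, apply Kakutani's theorem to $\theta\mapsto M(\bar f-U(\theta))$ on $[-M,M]^r$. We obtain $\theta=M(\bar f-q)$ with $q\in U(\theta)$. By (1), $\langle z_i-\theta,u(z_i)-q\rangle\ge0$ for all $i$. Averaging over $i$ gives
$$M\|\bar f-q\|_2^2\le2\max_i\|z_i\|_\infty .$$
It remains to take $M$ large. ∎

### 3.2 Leverage-Score Reweighting

The existence of the following weights is Lemma 1 of [CLM+15]. Appendix A gives a polynomial-time variant of their procedure.

**Lemma 3.** Given $x_1,\dots,x_s\in\mathbb R^d$, one can compute $\omega\in[0,1]^s$ such that:

- at least $s/2$ of the weights equal one, and
- the orthogonal projector $\Pi$ onto $\{(\omega_ia(x_i))_{i\le s}:a\text{ affine}\}$ satisfies $\Pi_{ii}\le R^2/s$ for all $i$.

On rational inputs the weights are rational and the computation takes polynomial time.

Let $\phi_i$ be the $i$-th column of $\frac{\sqrt s}R\Pi$. We call these vectors the *leverage features*. They satisfy $\|\phi_i\|_2\le1$. Write $\|a\|_\omega^2:=\frac1s\sum_i\omega_i^2a(x_i)^2$. The vector $(\omega_ia(x_i))_i$ is fixed by $\Pi$, so Cauchy–Schwarz gives, for every affine $a$ and every $c\in\mathbb R^s$,
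$$\omega_i|a(x_i)|\le R\|a\|_\omega,\qquad\Big|\sum_i\omega_ia(x_i)c_i\Big|\le R\|a\|_\omega\Big\|\sum_ic_i\phi_i\Big\|_2.\tag{2}$$

## 4 Algorithm

We construct the tests, use them to audit each level set, and then boost the auditor.

### 4.1 Tests That Do Not Need a Margin

Fix points $(x_i)_{i\in S}$ with $|S|\le n$. A *block* is a family $(\phi_i)_{i\in S}$ of vectors of norm at most one. A block defined on a subset of $S$ is extended by zero.

Peel $S$ into layers as follows. Put $S_1=S$. Apply Lemma 3 to $S_\ell$, let $I_\ell$ be the set of indices with weight one, and put $S_{\ell+1}=S_\ell\setminus I_\ell$. Stop when no index remains. The sets $I_\ell$ partition $S$, and there are at most $\Lambda$ of them.

Let $\phi^{S_\ell}$ denote the leverage features of $S_\ell$. Define collections of blocks recursively by
$$\mathcal B_1(S)=\{\mathbf 1_S\},\qquad \mathcal B_r(S)=\bigcup_\ell\Big(\{\phi^{S_\ell},\mathbf 1_{S_\ell}\}\cup\mathcal B_{r-1}(I_\ell)\Big).$$
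Note that $\mathbf 1_S\in\mathcal B_r(S)$ for every $r$. The following proposition is our main structural result.

**Proposition 1.** Let $1\le r\le r'\le k$. Let $u$ be a substitutes link with $r$ alternatives, let $z:\mathbb R^d\to\mathbb R^r$ be affine, and put $z_i=z(x_i)$ and $f_i=u(z_i)$. Suppose that $p\in\mathbb R^r$ satisfies
$$\Big\|\sum_{i\in S}(f_{i,j}-p_j)\phi_i\Big\|_2\le\beta\qquad\text{for all }\phi\in\mathcal B_{r'}(S),\ j\in[r].$$
Then $\sum_{i\in S}\|f_i-p\|_1\le K^{r-1}\beta$.

*Proof.* It suffices to treat $\beta>0$. We use induction on $r$. If $r=1$, then $f_i=1$ for all $i$, and the block $\mathbf 1_S$ proves the claim.

Let $r\ge2$. Fix a layer $S'=S_\ell$ with weights $\omega$, and put $I=I_\ell$ and $s=|S'|$. It is enough to prove
$$\sum_{i\in I}\|f_i-p\|_1\le K^{r-1}\beta/\Lambda.\tag{3}$$

**Choosing an anchor.** Apply Lemma 2 to $(z_i)_{i\in S'}$ with $\epsilon=\beta/s$. Together with the block $\mathbf 1_{S'}$, this gives $\|q-p\|_\infty\le2\beta/s$. Put $e_i=f_i-q$. Then
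$$\Big\|\sum_ie_{i,j}\phi_i\Big\|_2\le3\beta\qquad\text{for all }j\text{ and all }\phi\in\{\phi^{S'}\}\cup\mathcal B_{r'-1}(I).\tag{4}$$
Replacing $u$ by $u(\theta+\cdot)$ and $z$ by $z-\theta$, we may assume $\theta=0$. Thus, for every $v\in\mathbb R^r$,
$$u_B(v)\ge q_B\qquad\text{whenever }\operatorname{gap}_B(v)>0.\tag{5}$$

Let $z^1,\dots,z^r$ be the coordinate functions of $z$. Define the pseudometric $\rho(j,l)=\|z^j-z^l\|_\omega$ on $[r]$, and let $\sigma$ be its diameter.

If $\sigma=0$, then $z_i$ is a multiple of $\mathbf 1$ for every $i\in I$, so $f_i$ is constant on $I$. The block $\mathbf 1_I$ then bounds the left side of (3) by $r\beta$, which suffices.

Assume now that $\sigma>0$. By (1), (2) and (4),
$$\sum_{i\in S'}\sum_B\omega_i\operatorname{gap}_B(z_i)_+\,e_{i,B}=\sum_j\sum_{i\in S'}\omega_i(z_{i,j}-z_{i,1})e_{i,j}\le3kR\sigma\beta.\tag{6}$$
Every term on the left is nonnegative by (5).

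**Separating the scales.** Put $Q=2k^6R$. For $\nu\ge1$, let $\mu_\nu=\sigma/(k(kQ)^{\nu-1})$, and let $G_\nu$ be the graph on $[r]$ that joins pairs at distance less than $\mu_\nu$. Each component of $G_\nu$ has diameter less than $k\mu_\nu$. In particular, $G_1$ has at least two components.

The components can only split as $\nu$ grows. Fix the first $\nu$ for which $G_\nu$ and $G_{\nu+1}$ have the same components, and call these components *clusters*. They have three properties:

- There are at least $\nu+1$ clusters, so each has at most $r-\nu$ elements.
- Distances between clusters are at least $\mu_\nu$.
- Distances within a cluster are at most $k\mu_{\nu+1}=\mu_\nu/Q$.

Set $\tau=R\mu_\nu/Q$, so that $\mu_\nu=2k^6\tau$. By (2),
$$\omega_i|z_{i,j}-z_{i,l}|\le\tau\qquad\text{for all }i\in S'\text{ and all }j,l\text{ in the same cluster}.\tag{7}$$
Write the right side of (6) as $\tau\beta_1$. Then $\beta_1=3kQ(\sigma/\mu_\nu)\beta$, so
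$$3k\beta\le\beta_1\le3(kQ)^{\nu+1}\beta.\tag{8}$$

**Ordering the clusters.** Fix two clusters and choose an element $j$ of one and $l$ of the other. Put $a=z^j-z^l$ and
$$H=\{i\in S':\omega_i|a(x_i)|\ge\|a\|_\omega/2\}.$$
The indices in $H$ carry at least three quarters of $\sum_i\omega_i^2a(x_i)^2$. So (2) gives $|H|\ge s/(2R^2)$.

For $i\in H$, there are fewer than $k$ consecutive gaps between $z_{i,j}$ and $z_{i,l}$ in the sorted coordinates of $z_i$. Hence some set $B_i$ contains exactly one of $j,l$ and satisfies
$$\omega_i\operatorname{gap}_{B_i}(z_i)\ge\mu_\nu/(2k)=k^5\tau .$$
By (7), $B_i$ is a union of clusters. By (6), $\sum_{i\in H}e_{i,B_i}\le\beta_1/k^5$. So for some $i^*\in H$, the set $A=B_{i^*}$ has $e_{i^*,A}\le2R^2\beta_1/(k^5s)$.

Since $\omega_{i^*}\le1$, we have $\operatorname{gap}_A(z_{i^*}-v)\ge0$ whenever $\operatorname{osc}(v)\le k^5\tau$. For all such $v$, Lemma 1(a) gives
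$$u_A(v)-q_A\le e_{i^*,A}\le2R^2\beta_1/(k^5s).$$

Take one such set for each pair of clusters, and form $\pi=\sum_A\lambda_A\mathbf 1_A$ with coefficients $\lambda_A\in\{1,\dots,k^2\}$. If the coefficients are independent and uniform, two given clusters receive the same value with probability at most $k^{-2}$. So we can fix the coefficients so that $\pi$ takes distinct values on distinct clusters.

The vector $\pi$ is integer valued and constant on each cluster, and $0\le\pi_j\le\sum_A\lambda_A\le k^4/2$. Summing the last display with these coefficients gives
$$\langle\pi,u(v)-q\rangle\le R^2\beta_1/s\qquad\text{whenever }\operatorname{osc}(v)\le k^5\tau.\tag{9}$$

**Shrinking the large gaps.** For $i\in I$, define
$$\hat z_i=\sum_B\min\{\operatorname{gap}_B(z_i)_+,\tau\}\,\mathbf 1_B .$$
Then $\operatorname{osc}(\hat z_i)<k\tau$. By (7) and $\omega_i=1$, the vectors $\hat z_i$ and $z_i$ have the same differences within each cluster.

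The nontrivial superlevel sets of $z_i-\hat z_i$ are the sets $B$ with $\operatorname{gap}_B(z_i)>\tau$. For these sets $\operatorname{gap}_B(\hat z_i)=\tau$, so (5) gives $u_B(\hat z_i)\ge q_B$. Summing Lemma 1(b) over the values of $z_i-\hat z_i$, and then using (6), we get
$$\sum_{i\in I}\|f_i-u(\hat z_i)\|_1\le2\sum_{i\in I}\ \sum_{B:\operatorname{gap}_B(z_i)>\tau}e_{i,B}\le2\beta_1.\tag{10}$$

**Isolating one cluster.** Fix a cluster $C$ and an element $j_0\in C$. Define the affine map $\iota:\mathbb R^C\to\mathbb R^r$ by
$$\iota(\zeta)_j=\begin{cases}\zeta_j,&j\in C,\\ \zeta_{j_0}+k\tau(\pi_j-\pi_{j_0}),&j\notin C.\end{cases}$$
For $i\in I$, put $z_i'=\iota(\hat z_i|_C)$. By translation invariance, $u(z_i')=u(\iota(z_i|_C))$.

Up to a multiple of $\mathbf 1$, the vector $z_i'$ equals $k\tau\pi$ plus a vector supported on $C$ with entries in $[-\tau,\tau]$. Hence $\operatorname{osc}(z_i')\le k^5\tau$, and every nontrivial superlevel set of $\pi$ has positive gap in $z_i'$.

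By (5), the numbers $(u(z_i')-q)_{\{\pi\ge c\}}$ for $c\in\mathbb Z$ are nonnegative. Their sum is $\langle\pi,u(z_i')-q\rangle$, and $u_C(z_i')-q_C$ is a difference of two of them. So (9) implies
$$|u_C(z_i')-q_C|\le R^2\beta_1/s.\tag{11}$$

Next, let $\delta=z_i'-\hat z_i$ and $w_i=u(z_i')-u(\hat z_i)$. The vector $\delta$ vanishes on $C$. Outside $C$,
$$\delta_j=\hat z_{i,j_0}-\hat z_{i,j}+k\tau(\pi_j-\pi_{j_0}).$$
Since $\operatorname{osc}(\hat z_i)<k\tau$, the inequality $\pi_j>\pi_l$ implies $\delta_j>\delta_l$ for all $j,l$. Therefore $\{\delta=0\}=C$, and Lemma 1(a) gives $w_{i,\{\pi\ge c\}}\ge0$ for every $c$. By Lemma 1(b),
$$\|w_i|_C\|_1\le w_{i,\{\pi\ge\pi_{j_0}+1\}}+w_{i,\{\pi\ge\pi_{j_0}\}}\le\langle\pi,w_i\rangle .$$

Now decompose $w_i=(u(z_i')-q)-e_i+(f_i-u(\hat z_i))$. We bound the first part by (9), the second by (4) for the block $\mathbf 1_I$, and the third by (10). This gives
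$$\sum_{i\in I}\langle\pi,w_i\rangle\le R^2\beta_1+\tfrac32k^5\beta+k^4\beta_1 .$$
Adding (10) and using (8), $k\ge2$ and $R^2\ge32$, we conclude that
$$\sum_{i\in I}\|(f_i-u(z_i'))|_C\|_1\le\beta_2:=k^4R^2\beta_1.\tag{12}$$

**Applying the induction hypothesis.** Let $C'=C\setminus\{j_0\}$. Define a link $\tilde u$ on $\mathbb R^C$ by
$$\tilde u_j=u_j\circ\iota\quad(j\in C'),\qquad\tilde u_{j_0}=u_{[r]\setminus C'}\circ\iota .$$
It is translation invariant and takes values in the simplex. Raising $\zeta_l$ for $l\in C'$ raises only coordinate $l$ of $\iota(\zeta)$. Raising $\zeta_{j_0}$ raises only coordinates outside $C'$. Hence $\tilde u$ is a substitutes link, with $|C|\le r-\nu$ alternatives.

Put $\tilde p_j=q_j$ for $j\in C'$ and $\tilde p_{j_0}=1-q_{C'}$. For $\phi\in\mathcal B_{r'-1}(I)$ and $j\in C'$, (4) and (12) give
$$\Big\|\sum_{i\in I}(\tilde u_j(z_i|_C)-\tilde p_j)\phi_i\Big\|_2\le3\beta+\beta_2\le2\beta_2 .$$
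The corresponding sum for $j_0$ is minus the total of the others, so its norm is at most $2k\beta_2$. The induction hypothesis on $I$ yields
$$\sum_{i\in I}\|(u(z_i')-q)|_{C'}\|_1\le2kK^{r-\nu-1}\beta_2.\tag{13}$$

**Summing over the clusters.** Every vector $v$ satisfies $\|v|_C\|_1\le2\|v|_{C'}\|_1+|v_C|$. So (11), (12) and (13) give
$$\sum_{i\in I}\|e_i|_C\|_1\le 2\beta_2+4kK^{r-\nu-1}\beta_2\le5kK^{r-\nu-1}\beta_2 .$$
There are at most $k$ clusters, and $|I|\,\|q-p\|_1\le2k\beta$. Therefore, by (8),
$$\sum_{i\in I}\|f_i-p\|_1\le6k^2K^{r-\nu-1}\beta_2\le18k^6R^2(kQ)^{\nu+1}K^{r-\nu-1}\beta .$$
Since $K=18\Lambda k^6R^2(kQ)^2$ and $\nu\ge1$, this proves (3). ∎

From now on we predict only the first $k-1$ coordinates. We write $v^\circ$ for the first $k-1$ coordinates of $v\in\Delta_k$.

**Corollary 1.** Given $x_1,\dots,x_s$ with $s\le n$, there are vectors $\Phi_1,\dots,\Phi_s$ of norm at most one such that, for all $g\in\mathcal F$ and $p\in\mathbb R^{k-1}$,
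$$\Big\|\sum_i\Phi_i(g^\circ(x_i)-p)^\top\Big\|_F\ge\gamma\sum_i\|g^\circ(x_i)-p\|_1 .$$
On rational inputs, their Gram matrix is rational and computable in polynomial time.

*Proof.* Each index lies in the support of at most $2k\Lambda$ blocks of $\mathcal B_k([s])$. Concatenate the blocks and divide by $\sqrt{2k\Lambda}$ to obtain $\Phi_i$.

Let $X$ be the left side of the claimed inequality, and set $p_k=1-\sum_{j<k}p_j$. The hypothesis of Proposition 1 holds with $\beta=k\sqrt{2k\Lambda}\,X\le KX$, which proves the inequality.

At each depth of the recursion, the sets $I_\ell$ partition $[s]$. So Lemma 3 is called at most $ks$ times. Each leverage block has the rational Gram matrix $|S_\ell|\Pi/R^2$. ∎

### 4.2 Auditing the Level Sets

The auditor includes the query point when it computes the features. This permits a leave-one-out analysis in the style of [HLW94].

> **Algorithm 1** (Auditor)
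>
> **Input:** triples $(x_i,y_i,p_i)_{i=1}^m$ and a query $(x_0,p_0)$, with all $p_i\in[0,1]^{k-1}$.
>
> 1. Let $S=\{i\in\{0,\dots,m\}:p_i=p_0\}$ and $s=|S|$.
> 2. Put the points $(x_i)_{i\in S}$ in uniformly random order, and compute their features $\Phi_i$ from Corollary 1.
> 3. Let $G_{-0}=\sum_{i\in S\setminus\{0\}}\Phi_i(y_i^\circ-p_0)^\top$.
> 4. Return $h=G_{-0}^\top\Phi_0\big/\max\{\|G_{-0}\|_F,\sqrt{ks}\}\in[-1,1]^{k-1}$.

**Lemma 4.** Let $1\le m<n$, and let $(x_i,y_i,p_i)_{i=0}^m$ be i.i.d., with each $(x_i,y_i)$ drawn from the data distribution. Suppose that $p_i$ takes at most $M$ values and is independent of $y_i$ given $x_i$. Then
$$\mathbb E\langle h,f^\circ(x_0)-p_0\rangle\ge\gamma\,\mathbb E\|f^\circ(x_0)-p_0\|_1-\epsilon_0,\qquad\epsilon_0:=2\,\mathsf{opt}+2\sqrt{kM/m}.$$

*Proof.* Let $h_i$ be the output when index $i$ is the query and the other $m$ triples are the input. By exchangeability, the left side equals the average over $i$ of $\mathbb E\langle h_i,f^\circ(x_i)-p_i\rangle$. Only the marginal expectations enter this average, so all queries in one level set may share the same random order.

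Condition on these orders and on all pairs $(x_i,p_i)$. The labels remain independent, with means $f(x_i)$.

Fix a level set $S$ of size $s$ and value $p$. Put $X_i=\Phi_i(y_i^\circ-p)^\top$ and $G=\sum_{i\in S}X_i$. Then $\|X_i\|_F\le\sqrt k$. Let $P(G)=G/\max\{\|G\|_F,\sqrt{ks}\}$. This is the projection of $G/\sqrt{ks}$ onto the unit ball, so $P$ is $(ks)^{-1/2}$-Lipschitz. Hence
$$\sum_{i\in S}\langle h_i,y_i^\circ-p\rangle=\sum_{i\in S}\langle P(G-X_i),X_i\rangle\ge\langle P(G),G\rangle-\sqrt{ks}\ge\|G\|_F-2\sqrt{ks}.$$

Take the expectation over the labels. On the left, $y_i^\circ$ may be replaced by $f^\circ(x_i)$, because $h_i$ does not depend on $y_i$. On the right, Jensen's inequality and Corollary 1 give, for every $g\in\mathcal F$,
$$\mathbb E\|G\|_F\ge\Big\|\sum_{i\in S}\Phi_i(f^\circ(x_i)-p)^\top\Big\|_F\ge\gamma\sum_{i\in S}\|f^\circ(x_i)-p\|_1-2\sum_{i\in S}\|f(x_i)-g(x_i)\|_1 .$$

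Sum over the level sets, using $\sum_S\sqrt{|S|}\le\sqrt{M(m+1)}$. Finally, divide by $m+1$, remove the conditioning, and optimize over $g$. ∎

### 4.3 Achieving the Optimal Rate

Set
$$\eta=\frac\gamma8,\qquad L=\frac\Lambda\eta,\qquad T=\frac L\eta,\qquad N=\Big\lceil\frac{n^{1/(k+1)}}L\Big\rceil,\qquad m=\Big\lfloor\frac n{L^2}\Big\rfloor .$$
The numbers $L$ and $T$ are integers, and $\Lambda T=L^2$. If $n^{1/(k+1)}<L$, the bound in Theorem 1 is trivial for large enough $C$, and we predict the uniform vector. So assume $n^{1/(k+1)}\ge L$.

For a center $c\in\{0,\frac1N,\dots,1\}$ and a position $b\in\mathbb Z$, define
$$\psi(c,b)=\operatorname{clip}_{[0,1]}\Big(c+\operatorname{sign}(b)\,\frac{(1+\eta)^{|b|}-1}N\Big).$$
We apply $\psi$ to vectors coordinatewise.

> **Algorithm 2** (Learning with an unknown substitutes link)
>
> **Prediction at $x$.** Start with $c=0\in\mathbb R^{k-1}$, and repeat the following for $\Lambda$ epochs.
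>
> 1. Set $b=0\in\mathbb Z^{k-1}$.
> 2. For rounds $t=0,\dots,T-1$:
>    - Set $p^{t}=\psi(c,b)$.
>    - Run Algorithm 1 on this round's stored batch and the query $(x,p^t)$ to obtain $h$.
>    - Draw $\varsigma\in\{\pm1\}^{k-1}$ with mean $h$, and set $b\leftarrow b+\varsigma$.
> 3. Replace $c$ by $\frac1T\sum_tp^t$, rounded down to multiples of $1/N$.
>
> Return a point of $\Delta_k$ nearest in $\ell_1$ to $(c,\,1-\sum_jc_j)$.
>
> **Training.** Assign a separate batch of $m$ examples to each of the $\Lambda T$ rounds, and process the rounds in order. For each $(x_i,y_i)$ in a round's batch, run the prediction procedure at $x_i$ with fresh randomness until it sets that round's value $p^t$. Store the triple $(x_i,y_i,p^t)$.

Training is well defined because a round's value $p^t$ depends only on earlier batches.

We record two properties of the grid. First, $(1+\eta)^L\ge2^\Lambda\ge N+1$. So $\psi(c,b)=1$ for $b\ge L$, and $\psi(c,b)=0$ for $b\le-L$. The number of possible values of $p^t$ is therefore at most
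$$M:=\big((N+1)(2L+1)\big)^{k-1}\le12^{k-1}n^{\frac{k-1}{k+1}}.\tag{14}$$

Second,
$$0\le\psi(c,b)-\psi(c,b-1)\le\eta\Big(\frac1N+|\psi(c,b)-c|\Big).\tag{15}$$
To see this, let $b'$ be whichever of $b-1$ and $b$ is closer to zero. If $\psi(c,b')$ is clipped, the difference vanishes. Otherwise the difference is at most $\eta(\frac1N+|\psi(c,b')-c|)$, and $|\psi(c,b')-c|\le|\psi(c,b)-c|$.

**Lemma 5.** Let $E$ and $E'$ be the values of $\mathbb E\|f^\circ(x)-c\|_1$ at a fresh point $x$ before and after one epoch. Then
$$E'\le\frac E2+\frac{2\epsilon_0}\gamma+\frac{2k}N .$$

*Proof.* For each coordinate $j$, define a potential on $\mathbb Z$ by $\Psi_j(0)=0$ and
$$\Psi_j(b+1)-\Psi_j(b)=\psi(c_j,b)-f_j(x).$$
As $b$ moves away from zero in either direction, each of the first $L$ steps lowers $\Psi_j$ by at most $|f_j(x)-c_j|$. Later steps do not lower it. Thus $\Psi_j\ge-L|f_j(x)-c_j|$ everywhere.

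By (15), the update in round $t$ satisfies
$$\Psi_j(b_j+\varsigma_j)-\Psi_j(b_j)\le-\varsigma_j\big(f_j(x)-p^t_j\big)+\eta\Big(\frac1N+|p_j^t-c_j|\Big).$$

Condition on the batches stored before this round. The round's triples and the fresh triple $(x,y,p^t)$ are then i.i.d., and each prediction is independent of its label given its features. So Lemma 4 applies.

Put $E_t=\mathbb E\|f^\circ(x)-p^t\|_1$, and note that $\mathbb E\|p^t-c\|_1\le E_t+E$. Summing over coordinates and rounds gives
$$-LE\le\sum_{t=0}^{T-1}\Big(-\gamma E_t+\epsilon_0+\eta\Big(\frac kN+E_t+E\Big)\Big).$$
Since $\gamma=8\eta$ and $L=\eta T$, this rearranges to
$$\frac1T\sum_tE_t\le\frac27E+\frac{8\epsilon_0}{7\gamma}+\frac k{7N}.$$
By convexity, the average of the $p^t$ obeys the same bound. Rounding adds at most $k/N$. ∎

*Proof of Theorem 1.* Initially $E\le1$. After $\Lambda$ epochs, Lemma 5 gives
$$\mathbb E\|f^\circ(x)-c\|_1\le\frac1n+\frac{4\epsilon_0}\gamma+\frac{4k}N .$$
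We have $1/N\le Ln^{-1/(k+1)}$. Also $m\ge n/(2L^2)$, so (14) gives $\sqrt{kM/m}\le4^kL\,n^{-1/(k+1)}$.

Restoring the last coordinate at most doubles the error. Passing to a nearest point of $\Delta_k$ at most doubles it again. Hence
$$\mathbb E\|\hat f(x)-f(x)\|_1\le32K^k\,\mathsf{opt}+\big(32\cdot4^kK^kL+16kL+4\big)\,n^{-\frac1{k+1}} .$$
This is the claimed bound, because $K=O(k^{20}d^2\log n)$ and $L=8\Lambda K^k$.

For the running time, training and one prediction make at most $(n+1)L^2\le2n^2$ calls to Algorithm 1. Each call needs only the Gram matrix of Corollary 1, rational arithmetic and one square root. Since $|b_j|\le T\le n$, all grid values have polynomial bit length. Finally, each random order and each sign can be sampled in polynomial time to total variation error $1/(2kn^3)$. This changes the expected error by at most $2/n$. ∎

### 4.4 Bounds for Specific Models

**Random utility models.** Let $u_j(z)$ be the probability that $j$ is the smallest maximizer of $z+\xi$. Adding a constant to $z$ does not change the winner. Raising $z_l$ either preserves the winner or makes $l$ the winner. So $u$ is a substitutes link for every law of $\xi$.

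**Contaminated choices.** Constant maps are substitutes links, and so are convex combinations of substitutes links. The model therefore stays in $\mathcal F$ if each choice is replaced, with an unknown fixed probability, by a draw from an unknown fixed distribution.

**Sparsemax.** Here $u_j(z)=(z_j-\lambda(z))_+$, where $\lambda(z)$ normalizes the sum to one. The threshold $\lambda$ shifts with translations and is nondecreasing in each coordinate. So $u$ is a substitutes link.

**Corollary 2.** Let $f\in\mathcal F$, as in any of the models above, and let $\varepsilon\in(0,1)$. With $n=(kd\log\frac2\varepsilon)^{O(k^2)}\varepsilon^{-(k+1)}$ examples, Algorithm 2 achieves $\mathbb E\|\hat f(x)-f(x)\|_1\le\varepsilon$. Moreover, for every finite set of actions with loss vectors in $[0,1]^k$, best responding to $\hat f$ has expected loss within $\varepsilon$ of the Bayes optimum. This includes classification under the zero-one loss.

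*Proof.* The first claim is Theorem 1 with $\mathsf{opt}=0$. For the second, let $\hat\ell$ and $\ell^*$ be the loss vectors of the best responses to $\hat f(x)$ and $f(x)$. Then
$$\langle\hat\ell-\ell^*,f(x)\rangle\le\langle\hat\ell-\ell^*,f(x)-\hat f(x)\rangle\le\|f(x)-\hat f(x)\|_1.\qquad\blacksquare$$

## A Appendix

*Proof of Lemma 3.* Put $D=d+1$ and $\bar x_i=(x_i,1)$. With the convention $0/0=0$, the leverage of index $i$ is
$$\Pi_{ii}=\sup_{a\in\mathbb R^D}\frac{\omega_i^2\langle a,\bar x_i\rangle^2}{\sum_l\omega_l^2\langle a,\bar x_l\rangle^2}.$$
The leverages sum to at most $D$.

Fix an integer $b\ge1$ and start from $\omega=\mathbf 1$. While some index has $\Pi_{ii}>8D/s$ and $\omega_i>2^{-sb}$, halve its weight. There are at most $s^2b$ such steps.

A step divides the leverage of the chosen index by at most four, and it lowers no other leverage. So every index that was ever halved ends with leverage above $2D/s$. There are therefore fewer than $s/2$ such indices.

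If no weight equals $2^{-sb}$, we are done. Otherwise, two consecutive values among the sorted weights differ by a factor of at least $2^b$. Let $H$ be the set of indices above this gap, and set all other weights to zero. The set $H$ contains every index of weight one, and its members had leverage at most $8D/s$.

Let $X=\sum_l\|\bar x_l\|_2^2$. Let $\lambda$ be the smallest nonzero eigenvalue of $\sum_{l\in J}\bar x_l\bar x_l^\top$ over all nonempty $J\subseteq[s]$. In the supremum that defines a new leverage, we may restrict $a$ to the span of $\{\bar x_l:l\in H\}$. For such $a$, the deleted part of the denominator is at most $4^{-b}X/\lambda$ times the retained part. So once $4^b\ge X/\lambda$, all new leverages are at most $16D/s=R^2/s$.

We try $b=1,2,\dots$ until this bound holds. For rational inputs, scale the $\bar x_l$ by a common denominator, which does not change $X/\lambda$. The product of the nonzero eigenvalues of a nonzero positive semidefinite integer matrix is a positive integer, so $\lambda\ge X^{-(D-1)}$. Hence a polynomially large $b$ suffices. ∎

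The lower bound is the usual hypercube argument of Assouad, applied to small perturbations of the softmax link.

**Proposition 2.** Let $d\ge k-1$. There is a feature distribution such that, for every estimator using $n$ observed choices, some $f\in\mathcal F$ has
$$\mathbb E\|\hat f(x)-f(x)\|_1\ge\frac{n^{-1/(k+1)}}{36k^3}.$$

*Proof.* Let $x$ be uniform on $[0,1]^{k-1}$, padded with zeros, and let $Wx=(x_1,\dots,x_{k-1},0)$. Put $N=\lceil n^{1/(k+1)}\rceil$, and divide the cube into $N^{k-1}$ cells $J$ of side $1/N$. For signs $\varsigma_J\in\{\pm1\}$, define
$$b_\varsigma(x)=\sum_J\varsigma_J\operatorname{dist}_\infty(x,\mathbb R^{k-1}\setminus J).$$
This function is $1$-Lipschitz in $\ell_\infty$, vanishes outside the cube, and is bounded in absolute value by $1/(2N)$. With $c=1/(9k^2)$, let
$$u^\varsigma(z)=\operatorname{softmax}(z)+c\,b_\varsigma(z_1-z_k,\dots,z_{k-1}-z_k)\,(\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}).$$

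On the support of the perturbation, every softmax coordinate is at least $1/(3k)$. There, every off-diagonal derivative of the softmax is at most $-c$, while the perturbation is $c$-Lipschitz in each $z_l$. Hence $u^\varsigma$ is a substitutes link, and its coordinates are at least $1/(4k)$ on the cube.

Now flip one sign. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the two laws of the sample have divergence at most
$$nN^{-(k-1)}\cdot\frac{8kc^2}{N^2}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The average of $|b_\varsigma|$ over a cell is $1/(2kN)$. So the two regression functions are at $L_1$ distance $\frac{2c}{kN}N^{-(k-1)}$ on the flipped cell. Averaged over the two signs, the expected error of any estimator on that cell is at least one quarter of this distance.

Summing over the cells and averaging over $\varsigma$ gives expected error at least $c/(2kN)$. The claim follows from $N\le2n^{1/(k+1)}$. ∎
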